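\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathfrak{X}}
\newcommand{\Ii}{\mathbf{1}}
\DeclareMathOperator{\pr}{\mathsf P}
\DeclareMathOperator{\E}{\mathsf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\title{A short proof of the $\chi^2$ limit for tests on moments
of a mixture with varying concentrations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doronin and Maiboroda constructed a test for hypotheses on functional moments
in a mixture with known, varying concentrations, and showed that it
asymptotically attains its nominal level. We give a short, self-contained proof
of this theorem and of the consistency results needed to apply it. The argument
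rests on one Taylor expansion and one bound for the jumps of a running maximum.
It requires only second moments, also when the covariance matrix is estimated
from improved empirical distribution functions.
\end{abstract}

\section{Introduction}

Finite mixtures describe samples from a population that consists of several
unlabelled groups. In a mixture with varying concentrations (MVC), the chance of
meeting each group changes from one observation to the next. For every $N$, one
observes independent random elements $\xi_{1;N},\dots,\xi_{N;N}$ of a measurable
space $\XX$ with
\begin{equation}\label{model}
\pr[\xi_{j;N}\in A]=\sum_{m=1}^M p_{j;N}^m F_m(A).
\end{equation}
The probability vectors $(p_{j;N}^1,\dots,p_{j;N}^M)$ are given, and nothing is
known about the distributions $F_1,\dots,F_M$. Applications to genetic and
sociological data can be found in \cite{MS2012,MSD}.

Tests for the equality of two means in this model were proposed in
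\cite{MS2012,AP}. Doronin and Maiboroda \cite{DM} treated general smooth
hypotheses on functional moments. Their main result \cite[Theorem~5]{DM} says
that a Wald-type statistic has a $\chi^2$ limit under the null hypothesis, so
that the test has the prescribed asymptotic level. They derive it from
Lyapunov's theorem for triangular arrays.

The theorem assumes consistent estimators for the moments that enter the
covariance matrix. Simple weighted estimators are covered by a law of large
numbers from \cite{MSD}. The version of the test recommended in \cite{DM} uses
instead the improved estimators of Maiboroda and Kubaichuk \cite{MK2004,MK2005}.
Their consistency has the longest proof in \cite{DM}. It combines a weighted
Glivenko--Cantelli theorem from \cite{M2003}, a tail inequality from
\cite{MK2005}, integration by parts, and a dyadic decomposition of the tails.

Here all of this is replaced by two observations.
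\begin{enumerate}
\item The characteristic functions in \eqref{model} are convex combinations of
$M$ fixed functions. By compactness, they share one Taylor remainder bound. So
the textbook proof of the central limit theorem for i.i.d.\ variables applies
directly. No limit theorem for arrays is used, and there is no Lyapunov or
Lindeberg condition to check.
\item A running maximum cannot jump by more than the function it follows. So
every improved empirical distribution is dominated by a constant multiple of
the ordinary one. Consistency then passes from step functions to all integrable
functions by the triangle inequality, and the tails need no separate treatment.
\end{enumerate}
No result on mixtures is quoted in the proofs. Beyond elementary calculus and
measure theory, we use L\'evy's continuity theorem, Slutsky's lemma, and the
continuous mapping theorem.

Several ingredients are not new. The law of large numbers under first moments
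and the asymptotic normality of a component's moment estimators under second
moments are known. See \cite[Lemmas~1 and~2]{LM}, where they are deduced from
\cite[Theorem~4.2]{MS2012}, and also \cite[Theorem~1]{MS2019}. Our comparison
of proofs is with \cite{DM}, and with \cite{AP}, which also relies on a limit
theorem for arrays; the proofs in \cite{MS2012,M2003,MK2004,MK2005} were not
consulted. The characteristic function method, Cantelli's fourth-moment
argument, and the Glivenko--Cantelli partition are classical. The fact that
improvement does not increase the uniform error is used in \cite{DM}, and
recently in \cite{GOT}. The final passage from asymptotic normality to the
$\chi^2$ limit is the standard one, as in \cite{DM}. The jump bound is a
familiar property of running maxima, but we know of no earlier use of it for
these estimators.

Section~\ref{setting} fixes the notation and the hypotheses.
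Section~\ref{estimation} states the results on moment estimators, and
Section~\ref{test} contains the main theorem. Theorems 1--5 are numbered like
their counterparts in \cite{DM}. The proofs are collected in
Appendix~\ref{proofs}.

\section{Problem setting}\label{setting}

We omit the index $N$ from $\xi_{j;N}$, $p_{j;N}^m$, and similar arrays. Angle
brackets denote averages over $j$; for instance,
$\langle p^mp^r\rangle_N=N^{-1}\sum_{j=1}^N p_j^mp_j^r$. In almost sure
statements, the samples of different sizes are defined on one probability space
and may depend on each other arbitrarily. All functions on $\XX$ are measurable.

Let $\eta_m$ have distribution $F_m$, and write $\bar h^m=\E h(\eta_m)$. Put
\[
\mu=F_1+\dots+F_M,\qquad \|h\|=\int|h|\,d\mu .
\]
The finite measure $\mu$ is an upper bound for each $F_m$ and for the
distribution of each $\xi_j$. The condition $\|h\|<\infty$ means that $h$ is
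integrable for every component.

Take $K\le M$ functions $g_k:\XX\to\R^{d_k}$, and let $d=d_1+\dots+d_K$. Stack
the moments $\bar g_1^1,\dots,\bar g_K^K$ into a column $\bar g\in\R^d$. For a
measurable map $T:\R^d\to\R^L$, the hypothesis to be tested is
\[
H_0:\ T(\bar g)=0 .
\]

\begin{example}
For $\XX=\R$, the equality of all component means corresponds to $K=M$,
$g_k(x)=x$, and $T(y)=(y_k-y_{k+1})_{k=1}^{M-1}$.
\end{example}

\section{Estimation of functional moments}\label{estimation}

Throughout the paper we impose the following condition.
\begin{itemize}
\item[(A)] The matrices $\Gamma_N=(\langle p^mp^r\rangle_N)_{m,r=1}^M$ converge
to a nonsingular matrix.
\end{itemize}
For all large $N$, the weights $a_j^m=\sum_r(\Gamma_N^{-1})_{mr}\,p_j^r$ of
\cite{MS2012} are then defined and satisfy
\begin{equation}\label{weights}
\langle a^mp^r\rangle_N=\Ii\{m=r\},\qquad |a_j^m|\le C,
\end{equation}
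where $C$ does not depend on $j$, $m$, or $N$. Only such $N$ are considered
below. The \emph{simple} estimator of $\bar h^m$ is
\[
\hat h_N^m=\frac1N\sum_{j=1}^N a_j^m h(\xi_j).
\]
By \eqref{model} and \eqref{weights}, it is unbiased.

\begin{thm}\label{T1}
If $\|h\|<\infty$, then $\E|\hat h_N^m-\bar h^m|\to0$ for every $m$.
\end{thm}

Stack $\hat g_{1;N}^1,\dots,\hat g_{K;N}^K$ into a column $\hat g_N$, and let
$\bar g_{k,l}^m=\E[g_k(\eta_m)g_l(\eta_m)^T]$. By independence, the matrix
$\Sigma_N=N\Cov\hat g_N$ has the blocks
$N^{-1}\sum_j a_j^ka_j^l\Cov(g_k(\xi_j),g_l(\xi_j))$. By \eqref{model}, these
are
\begin{equation}\label{sigma}
\Sigma_N^{(k,l)}=\sum_{m=1}^M\langle a^ka^lp^m\rangle_N\,\bar g_{k,l}^m
-\sum_{r,s=1}^M\langle a^ka^lp^rp^s\rangle_N\,\bar g_k^r(\bar g_l^s)^T .
\end{equation}

\begin{thm}\label{T2}
Assume that:
\begin{enumerate}
\item[(i)] $\E|g_k(\eta_m)|^2<\infty$ for all $k\le K$ and $m\le M$.
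\item[(ii)] The averages $\langle a^ka^lp^rp^s\rangle_N$ converge for all
$k,l\le K$ and $r,s\le M$.
\end{enumerate}
Then $\Sigma=\lim\Sigma_N$ exists, and
$\sqrt N(\hat g_N-\bar g)\xrightarrow{d}\mathcal N(0,\Sigma)$.
\end{thm}

The weights $a_j^m$ may be negative, and so may a simple estimate of a
variance. For $\XX=\R$, the improved estimators remove this defect. Write
$F_m(x)=\pr[\eta_m<x]$ and
\[
\hat F_{m;N}(x)=\frac1N\sum_{j=1}^N a_j^m\Ii\{\xi_j<x\},
\]
and define
\begin{align*}
\hat F_{m;N}^+(x)&=\min\Bigl\{1,\ \sup_{y<x}\hat F_{m;N}(y)\Bigr\},\\
\hat F_{m;N}^-(x)&=\max\Bigl\{0,\ \inf_{y\ge x}\hat F_{m;N}(y)\Bigr\},\\
\hat F_{m;N}^\pm(x)&=\max\Bigl\{\hat F_{m;N}^-(x),\
  \min\bigl\{\hat F_{m;N}^+(x),\tfrac12\bigr\}\Bigr\}.
\end{align*}
The value of $\hat F_{m;N}$ truncated to $[0,1]$ lies above $\hat F_{m;N}^-$
and below $\hat F_{m;N}^+$. Hence
$\hat F_{m;N}^-\le\hat F_{m;N}^\pm\le\hat F_{m;N}^+$, and $\hat F_{m;N}^\pm$ is
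the point of this interval nearest to $1/2$. This agrees with the definition by
cases in \cite{DM}. For $*\in\{+,-,\pm\}$, the \emph{improved} estimator of
$\bar h^m$ is
\[
\hat h_N^{m*}=\int h\,d\hat F_{m;N}^* .
\]

\begin{thm}\label{T3}
Let $\XX=\R$, $m\le M$, and $*\in\{+,-,\pm\}$.
\begin{enumerate}
\item[(I)] If $h$ is bounded outside a $\mu$-null set, then
$\hat h_N^{m*}\to\bar h^m$ a.s.
\item[(II)] If $\|h\|<\infty$, then $\E|\hat h_N^{m*}-\bar h^m|\to0$.
\end{enumerate}
\end{thm}

This contains Theorem~3 of \cite{DM}. There, part (I) is stated for functions
of bounded variation on a bounded interval carrying all the components. Part
(II) is stated for $*=\pm$ and convergence in probability, with $h$ continuous,
of locally bounded variation, monotone in the tails, and having moments of some
order greater than $2$.

\section{Construction of the test}\label{test}

Put $\hat T_N=T(\hat g_N)$, and let $T'$ be the Jacobian matrix of $T$.

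\begin{thm}\label{T4}
Let the assumptions of Theorem~\ref{T2} hold, and let $T$ be differentiable at
$\bar g$. Put $D=T'(\bar g)\Sigma\,T'(\bar g)^T$. Then, under $H_0$,
$\sqrt N\,\hat T_N\xrightarrow{d}\mathcal N(0,D)$.
\end{thm}

Choose estimators $\tilde g_N$, $\tilde g_{k;N}^m$, and $\tilde g_{k,l;N}^m$ of
$\bar g$, $\bar g_k^m$, and $\bar g_{k,l}^m$. Substituting them for the moments
in \eqref{sigma} gives a matrix $\tilde\Sigma_N$. Set
\[
\hat D_N=T'(\tilde g_N)\tilde\Sigma_N T'(\tilde g_N)^T,\qquad
\hat s_N=N\hat T_N^T\hat D_N^{-1}\hat T_N ,
\]
with any fixed value of $\hat s_N$ if $\hat D_N$ is undefined or singular. Given
$\alpha\in(0,1)$, the test of \cite{DM} rejects $H_0$ when $\hat s_N$ exceeds
the $(1-\alpha)$-quantile $q$ of the $\chi_L^2$ distribution.

\begin{thm}[Main theorem]\label{T5}
Let the assumptions of Theorem~\ref{T2} hold. Assume also that:
\begin{enumerate}
\item[(i)] $T'$ exists and is continuous in a neighborhood of $\bar g$, and $D$
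is nonsingular.
\item[(ii)] The estimators used in $\hat D_N$ are consistent in probability.
\end{enumerate}
Then, under $H_0$, $\hat s_N\xrightarrow{d}\chi_L^2$ and
$\pr[\hat s_N>q]\to\alpha$.
\end{thm}

This is Theorem~5 of \cite{DM}, with moments of order $2$ in place of
$2+\delta$. If the $g_k$ are square integrable, then all entries of $g_k$ and
$g_kg_l^T$ are integrable. So Theorems~\ref{T1} and~\ref{T3} give the following.

\begin{cor}\label{C1}
Assumption {\rm(ii)} of Theorem~\ref{T5} holds automatically if $\hat D_N$ is
built from the simple estimators or, for $\XX=\R$, from any of the improved
ones.
\end{cor}

\begin{example}[continued]
Suppose that all component variances are finite and at least $\sigma^2>0$, and
that assumption (ii) of Theorem~\ref{T2} holds. Then $\Var\xi_j\ge\sigma^2$ and
$\langle a^ka^l\rangle_N=(\Gamma_N^{-1})_{kl}$, so that
$t^T\Sigma_Nt\ge\sigma^2\,t^T\Gamma_N^{-1}t$ for all $t$. Hence $\Sigma$ is
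positive definite. So is $D$, because $T'$ has full row rank. The test for equal
means therefore has asymptotic level $\alpha$ with either choice of estimators
in $\hat D_N$. For the improved ones, \cite{DM} requires moments of order
$4+\delta$.
\end{example}

\section{Concluding remarks}

The main theorem needs only the proofs of Theorems~\ref{T2}, \ref{T4},
and~\ref{T5} below. The remaining argument verifies its consistency assumption
for the simple and the improved estimators at the same time. It also covers
discontinuous moment functions, such as the indicators that arise from grouped
data.

Corollary~\ref{C1} applies to the versions of the test called (ss) and (si) in
\cite{DM}, where simulations for them are reported. The third version simulated
there uses improved estimators in $\hat T_N$ as well. It is outside the scope of
Theorem~5 of \cite{DM}, and we make no claim about it.

\appendix
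\section{Appendix}\label{proofs}

\begin{proof}[Proof of Theorem \ref{T2}]
Since $\sum_sp_j^s=1$, assumption (ii) makes all the coefficients in
\eqref{sigma} converge. Thus $\Sigma$ exists.

Stack $g_1,\dots,g_K$ into a function $g:\XX\to\R^d$. By (i), the functions
$\varphi_m(u)=\E e^{iu^Tg(\eta_m)}$ are twice continuously differentiable. Take
$\rho>0$ such that $|\varphi_m(u)-1|\le1/2$ for all $m$ and $|u|\le\rho$. Convex
combinations of the $\varphi_m(u)$ stay in the same disc. So the principal
logarithm
\[
\psi(p,u)=\log\sum_{m=1}^M p^m\varphi_m(u)
\]
is defined on the compact set of pairs $(p,u)$ with $p$ a probability vector and
$|u|\le\rho$. Its Hessian in $u$ is continuous on this set, hence uniformly
continuous. Therefore the second-order Taylor remainder of $\psi(p,\cdot)$ at
$0$ is $o(|u|^2)$ uniformly in $p$.

For $p=(p_j^1,\dots,p_j^M)$, the function $e^{\psi(p,\cdot)}$ is the
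characteristic function of $g(\xi_j)$. The gradient and the Hessian of $\psi$ at
$u=0$ are then $i\E g(\xi_j)$ and $-\Cov g(\xi_j)$. With
$Y_j=g(\xi_j)-\E g(\xi_j)$, this gives
\begin{equation}\label{taylor}
\E e^{iu^TY_j}=\exp\bigl\{-\tfrac12\Var(u^TY_j)+o(|u|^2)\bigr\},\qquad u\to0,
\end{equation}
uniformly in $j$ and $N$.

Fix $t\in\R^d$ with blocks $t_k\in\R^{d_k}$, and let $u_j$ have the blocks
$a_j^kt_k/\sqrt N$. Then $|u_j|^2\le C^2|t|^2/N$ and, by unbiasedness,
$t^T\sqrt N(\hat g_N-\bar g)=\sum_ju_j^TY_j$. Multiply \eqref{taylor} over $j$,
with $u=u_j$. The variances add up to $t^T\Sigma_Nt$, and the $N$ remainders add
up to $o(1)$. Hence
\[
\E e^{it^T\sqrt N(\hat g_N-\bar g)}
=\exp\bigl\{-\tfrac12t^T\Sigma_Nt+o(1)\bigr\}\to e^{-t^T\Sigma t/2},
\]
and L\'evy's continuity theorem completes the proof.
\end{proof}

For the consistency theorems, fix $m$, and drop the indices $m$ and $N$ from
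$\hat F_{m;N}$ and $\hat F_{m;N}^*$. Let
$H_Nf=N^{-1}\sum_jf(\xi_j)$ be the ordinary sample mean. By \eqref{model} and
\eqref{weights},
\begin{equation}\label{dom}
|\hat f_N^m|\le C\,H_N|f|,\qquad \E H_N|f|\le\|f\| .
\end{equation}
The key fact is that the first inequality survives the improvement.

\begin{lemma}\label{L1}
Each $\hat F^*$ is a distribution function, and
$|\hat f_N^{m*}|\le C\,H_N|f|$ for every $f$.
\end{lemma}

\begin{proof}
Let $z_1<\dots<z_n$ be the distinct observed values, $z_0=-\infty$, and
$z_{n+1}=+\infty$. For $z_i<x\le z_{i+1}$, the function $\hat F(x)$ has a
constant value $s_i$. By \eqref{weights}, $s_0=0$,
$s_n=\sum_r\langle a^mp^r\rangle_N=1$, and
\[
s_i-s_{i-1}\le w_i:=\frac CN\,\#\{j:\xi_j=z_i\}.
\]
On the same interval, $\sup_{y<x}\hat F(y)=U_i:=\max_{l\le i}s_l$ and
$\inf_{y\ge x}\hat F(y)=V_i:=\min_{l\ge i}s_l$. We have
\begin{align*}
U_{i-1}\le U_i&=\max\{U_{i-1},s_i\}\le U_{i-1}+w_i,\\
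V_i\ge V_{i-1}&=\min\{V_i,s_{i-1}\}\ge V_i-w_i ,
\end{align*}
because $s_{i-1}\le U_{i-1}$ and $s_i\ge V_i$. So the $i$th increments of $U$
and $V$ lie in $[0,w_i]$. Constant sequences have this property too, and
termwise maxima and minima preserve it. Thus each $\hat F^*$ is a step function
whose jump at $z_i$ lies in $[0,w_i]$. It starts at $0$ and ends at $1$, since
$U_0=0\ge V_0$ and $U_n\ge1=V_n$. Finally,
$|\hat f_N^{m*}|\le\sum_iw_i|f(z_i)|=C\,H_N|f|$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T3}]
\emph{Bounded functions, simple estimator.}
If $X_1,\dots,X_N$ are independent and centered, with $|X_j|\le B$, then
$\E(N^{-1}\sum_jX_j)^4\le3B^4N^{-2}$. This bound is summable in $N$, so such
averages tend to $0$ a.s.\ and in mean. For a bounded $f$, apply this to the
centered versions of $a_j^mf(\xi_j)$ and of $|f(\xi_j)|$. Using unbiasedness and
\eqref{dom}, we get
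\begin{equation}\label{bounded}
\hat f_N^m\to\bar f^m\ \text{ a.s.\ and in mean},\qquad
\limsup_N H_N|f|\le\|f\|\ \text{ a.s.}
\end{equation}

\emph{Step functions, improved estimators.}
Let $\XX=\R$ and $\delta_N=\sup_x|\hat F(x)-F_m(x)|$. Given $\varepsilon>0$,
choose $-\infty=x_0<\dots<x_n=+\infty$ such that each open interval
$I_i=(x_{i-1},x_i)$ has $\mu(I_i)\le\varepsilon$. Let $f_i$ be the indicator of
$(-\infty,x_{i-1}]$, with $f_1=0$. For $x_{i-1}<x\le x_i$, the indicator of
$(-\infty,x)$ is $f_i$ plus the indicator of a subset of $I_i$. So, by
\eqref{dom},
\[
\delta_N\le\max_i\bigl\{|\hat f_{i;N}^m-\bar f_i^m|
+C\,H_N\Ii_{I_i}+\varepsilon\bigr\}.
\]
By \eqref{bounded}, $\limsup\delta_N\le(C+1)\varepsilon$ a.s., and therefore
$\delta_N\to0$ a.s. As $F_m$ is nondecreasing with values in $[0,1]$, the
definitions give
\[
F_m-\delta_N\le\hat F^-\le\hat F^\pm\le\hat F^+\le F_m+\delta_N .
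\]
Hence $\hat f_N^{m*}\to\bar f^m$ a.s.\ whenever $f$ is a \emph{step function},
that is, a finite linear combination of indicators of half-lines $(-\infty,x)$.
By bounded convergence, this holds in mean as well.

\emph{General functions.}
Let $\|h\|<\infty$. For Theorem~\ref{T1}, let $f$ be a bounded function and read
$*$ as the empty symbol. For Theorem~\ref{T3}, let $f$ be a step function. Both
classes are dense in $L^1(\mu)$, since $\mu$ is finite. The estimators are
linear in $h$, so \eqref{dom} or Lemma~\ref{L1}, applied to $h-f$, gives
\begin{equation}\label{triangle}
|\hat h_N^{m*}-\bar h^m|\le|\hat f_N^{m*}-\bar f^m|+C\,H_N|h-f|+\|h-f\| .
\end{equation}
Taking expectations, we obtain
\[
\limsup_N\E|\hat h_N^{m*}-\bar h^m|\le(C+1)\|h-f\| .
\]
The right side can be made arbitrarily small. This proves Theorem~\ref{T1} and
part (II) of Theorem~\ref{T3}.

In part (I) we may take $h$ bounded, since almost surely no observation falls in
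a given $\mu$-null set. Then \eqref{triangle} and \eqref{bounded} give
$\limsup_N|\hat h_N^{m*}-\bar h^m|\le(C+1)\|h-f\|$ a.s. It remains to let $f$
run through a sequence of step functions with $\|h-f\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By Theorem~\ref{T2}, $\hat g_N-\bar g=O_P(N^{-1/2})$. Since $T(\bar g)=0$,
differentiability gives
$\sqrt N\,\hat T_N=T'(\bar g)\sqrt N(\hat g_N-\bar g)+o_P(1)$. The claim follows
from Theorem~\ref{T2} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T5}]
The entries of $\tilde\Sigma_N$ are polynomials in consistent estimators, with
convergent coefficients, and $T'$ is continuous at $\bar g$. Hence
$\hat D_N\to D$ in probability. Assumption (i) makes $T$ differentiable at
$\bar g$, so Theorem~\ref{T4} and Slutsky's lemma give
$(\sqrt N\,\hat T_N,\hat D_N)\xrightarrow{d}(Z,D)$ with $Z\sim\mathcal N(0,D)$.
The map $(z,B)\mapsto z^TB^{-1}z$ is continuous wherever $\det B\ne0$. Therefore
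$\hat s_N\xrightarrow{d}Z^TD^{-1}Z\sim\chi_L^2$. The limit has no atom at $q$,
and so $\pr[\hat s_N>q]\to\alpha$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP}
Autin, F., Pouet, C.: Testing means from sampling populations with undefined
labels. arXiv:1205.2679 (2012)

\bibitem{DM}
Doronin, A., Maiboroda, R.: Testing hypotheses on moments by observations from a
mixture with varying concentrations. Mod. Stoch. Theory Appl. \textbf{1},
195--209 (2014). arXiv:1503.05395

\bibitem{GOT}
de Gusm\~ao, F.R.S., de Oliveira, \^A.T., Teixeira, P.B.C.: Separating two
baselines in generated distributions by varying the generator mass.
arXiv:2612.13212 (2026)

\bibitem{LM}
Liubashenko, D., Maiboroda, R.: Linear regression by observations from mixture
with varying concentrations. Mod. Stoch. Theory Appl. (2015).
doi:10.15559/15-VMSTA41

\bibitem{M2003}
Maiboroda, R.: Statistical Analysis of Mixtures. Kyiv University Publishers,
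Kyiv (2003) (in Ukrainian)

\bibitem{MK2004}
Maiboroda, R., Kubaichuk, O.: Asymptotic normality of improved weighted
empirical distribution functions. Theory Probab. Math. Stat. \textbf{69},
95--102 (2004)

\bibitem{MK2005}
Maiboroda, R., Kubaichuk, O.: Improved estimates for moments by observations
from mixtures. Theory Probab. Math. Stat. \textbf{70}, 83--92 (2005)

\bibitem{MS2012}
Maiboroda, R., Sugakova, O.: Statistics of mixtures with varying concentrations
with application to DNA microarray data analysis. J. Nonparametr. Stat.
\textbf{24}(1) (2012). doi:10.1080/10485252.2011.630076

\bibitem{MS2019}
Maiboroda, R., Sugakova, O.: Jackknife covariance matrix estimation for
observations from mixture. Mod. Stoch. Theory Appl. (2019).
doi:10.15559/19-VMSTA145

\bibitem{MSD}
Maiboroda, R., Sugakova, O., Doronin, A.: Generalized estimating equations for
mixtures with varying concentrations. Can. J. Stat. \textbf{41}(2), 217--236
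(2013)

\end{thebibliography}
\end{document}
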